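# How many link correlations determine the mean field Minimum Matching constant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimum perfect matching of $N$ points whose link lengths have the one-link law of the random link model in a fixed dimension $d\ge1$. Suppose only that any $k$ of the lengths are independent. We show that the order needed to force the Mézard–Parisi energy density in every such ensemble is $k=(\log N)^{1/2+o(1)}$. For $2\le k\le c(d)\sqrt{\log N/\log\log N}$, the largest possible mean energy density diverges as $N^{\Theta(1/k^2)}$. For $k\ge(\log N)^{1/2+\gamma}$, with any fixed $\gamma>0$, the energy density always converges to the Mézard–Parisi constant. If points may stay unmatched at a fixed price, any $k\to\infty$ forces the corresponding mean field limit.

PACS numbers: 75.10.Nr, 02.60.Pn

---

Mean field theories of disordered systems are usually solved for independent disorder, and then applied to systems that share only the low order marginals. For the Minimum Matching Problem, Mézard and Parisi observed that Euclidean distances and independent link lengths can be given the same one- and two-link laws, and they organized the difference as an expansion in $k$-link correlations [11]. Boutet de Monvel and Martin [5] tested this scheme numerically. They also argued heuristically that correlations among a number of links growing with $N$ must matter in a "collapsed" phase, though not in a "dilute" one. This suggests a question that needs no geometry: if all correlations among at most $k$ links vanish exactly, how large must $k$ be to force the mean field energy? We answer it in three steps. First, when monomers are allowed, any $k\to\infty$ is enough. Second, for perfect matchings no fixed $k$ even keeps the energy density bounded, and we find the order of the divergence exponent. Third, mean field becomes exact once $k$ slightly exceeds $\sqrt{\log N}$, and the exponent $1/2$ is sharp.

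Take $N$ points, $N$ even, and fix a real $d\ge1$. Each link $uv$ has a *level* $X_{uv}$, uniform on $[0,N]$, and a length $l_{uv}=X_{uv}^{1/d}$. A *$k$-ensemble* is any joint law under which every $k$ levels are independent. Let $L$ be the minimum length of a perfect matching. For fully independent levels, $L/N$ converges in probability to a finite constant $\beta(d)$. This was predicted in [11] and proved by Aldous [1] for $d=1$ and by Wästlund [14] for $d\ge1$. One has $\beta(1)=\pi^2/12$, and $\beta(d)=B_d^{1/d}\beta^{RL}_{MM}(d)$ in the units of [5]. As in [14], we also use a diluted energy $L_\theta$: the minimum, over partial matchings, of the length plus $\theta$ times the number of unmatched points.

**Theorem 1.** *For each $\theta>0$ there is a constant $\beta_\theta\le\beta(d)$ such that $\langle|L_\theta/N-\beta_\theta|\rangle\to0$, uniformly over $k$-ensembles, as $k,N\to\infty$ at any relative rate.*

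**Theorem 2.** *There is $c=c(d)>0$ such that, for large $N$ and $2\le k\le c\sqrt{\log N/\log\log N}$,*
$$N^{c/k^2}\le\sup_{k\text{-ensembles}}\langle L\rangle/N\le N^{110/k^2}.$$
*In some $k$-ensemble, $L/N\ge N^{c/k^2}$ holds with probability $1-o(1)$.*

**Theorem 3.** *Fix $\gamma>0$. If $k\ge(\log N)^{1/2+\gamma}$, then $\langle|L/N-\beta(d)|\rangle\to0$ as $N\to\infty$, uniformly over $k$-ensembles.*

The link expansion was pursued by numerical and replica methods in [8,10], while the proofs in [1,14] use full independence. The closest rigorous work we know is that of Alon and Nussboim [3]. They show that for $k\ge4\log N$, a $k$-wise independent graph of mean degree $\log^2N$ has a perfect matching with high probability. This gives $L/N\le(\log N)^{2/d}$. Theorem 3 gives the exact constant with about the square root of that independence. The size of the largest matching under pairwise independence is studied in [6], and the general question of how much independence a given function needs is studied in [4].

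We begin with the dilute problem. Give each point an independent random label, to serve as a source of coins. A *probe* specifies a point $v$ and a set $I$ of levels of measure at most 1. It returns the lowest link at $v$ with level in $I$, together with its level and its labelled endpoint, or reports that there is none. An *exploration* starts from one or two uniformly random points and makes probes adaptively at points already met. It may use private coins, but not the numbering of the points.

The same exploration can be run on independent copies of the Poisson weighted infinite tree $\mathcal T$ [1,2]. In this tree the levels of the links from each vertex to its children form a unit rate Poisson process.

**Lemma 1.** *Let $N$ be large and $k\le\frac12\log N$. For an exploration with at most $k/20$ probes, the laws of the outcome in a $k$-ensemble and on $\mathcal T$ differ by at most $2e^{-k}$ in total variation.*

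*Proof.* We use truncated inclusion–exclusion, as in [9]. Let $s\le k/20$ bound the number of probes, and fix the coins, labels and starting points. A transcript gives the levels of at most $s$ links. It also asserts that each other link $e$ avoids a set $I_e$, where $\sum_e\mathbb P(X_e\in I_e)\le s$.

Given the revealed levels, the others are $r$-wise independent, with $r=k-s$. By the Bonferroni inequalities, the avoidance probability is within $s^r/r!$ of its value under full independence, which is at least $e^{-2s}$. The two transcript densities therefore agree up to a relative error $e^{2s}(es/r)^r\le e^{-k}$.

Under full independence, a probe finds a new link to a known point with probability $O(s/N)$. At levels not yet examined it finds new points at rate $1+O(s/N)$. So it couples to $\mathcal T$ with total error $O(s^2/N)\le e^{-k}$. ∎

Call a function $f$ of a point *$s$-local* if $s$ probes determine it. Call it *$s$-estimable* if it is the mean, over private coins, of the output of such an exploration. We write $\langle f\rangle$ for its average at a random point, and $\langle f\rangle_{\mathcal T}$ for its average at the root of $\mathcal T$. If the output is bounded by $b$, multiplying $p$ runs with independent coins gives
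$$|\langle f^p\rangle-\langle f^p\rangle_{\mathcal T}|\le4b^pe^{-k}\qquad\text{whenever } ps\le k/20.\tag{1}$$

*Proof of Theorem 1.* We use the local improvement method of Nguyen and Onak [13]. For all $\Delta$ and $\eta>0$, a randomized rule of bounded radius finds a matching of mean weight within $\eta N$ of the maximum, in any $N$-vertex graph with degrees at most $\Delta$ and weights in $[0,1]$.

To recall why, cut the alternating paths and cycles between a given matching and an optimal one into improvements of bounded length. These account for the gap up to $\eta N/2$. In each round, every vertex whose fresh coin is the largest within a suitable bounded distance applies the best such improvement through it. On average this closes a fixed fraction of the excess gap, so boundedly many rounds suffice.

Apply the rule to the links with $l<2\theta$, with weights $1-l/2\theta$, after discarding the points that have more than $\Delta$ such links. On average at most $N(2\theta)^d/\Delta$ points are discarded, each at a cost of at most $2\theta$. Thus for every $\eta>0$ we obtain a matching whose mean diluted energy exceeds $\langle L_\theta\rangle$ by at most $\eta N$, in every ensemble.

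This energy is $\sum_vf_\eta(v)$, with $f_\eta$ bounded and $O(1)$-local. We may decrease $k$ so that $k\le\frac12\log N$. Lemma 1, with one and with two starting points, then shows that the energy per point tends to $\langle f_\eta\rangle_{\mathcal T}$ in mean square. Hence $\limsup\langle|L_\theta/N-\langle f_\eta\rangle_{\mathcal T}|\rangle\le\eta$. Letting $\eta\to0$ gives the limit $\beta_\theta$, with $|\langle f_\eta\rangle_{\mathcal T}-\beta_\theta|\le\eta$. Finally, $L_\theta\le L$ in the independent ensemble gives $\beta_\theta\le\beta(d)$. ∎

We now turn to perfect matchings and construct the ensemble of Theorem 2. It contains a long chain of layers joined alternately by short and by longer links. A small imbalance at one end forces a perfect matching to use the longer links all along the chain. The difficulty is to hide this imbalance exactly from every $k$-link statistic.

Put $\Lambda=N^{a/k^2}$ and $R=\Lambda^{bk}$. The constant $b=b(d)$ is fixed below. Then $a=a(d)\le1$ is taken so small that every factor $R^{O(k)}$ that occurs is at most $N^{1/100}$; implied constants are absolute. For $k\le\sqrt{a\log N/\log\log N}$ we have $\Lambda\ge\log N\ge k^2$, so factors $k^{O(k)}$ are absorbed into $\Lambda^{O(k)}$.

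A link is *short* if $X\le\Lambda$ and *medium* if $\Lambda<X\le\Lambda+R$. In this construction, graphs have edges of these two kinds, and embeddings are injective and preserve kinds. A *tree* has at most $k$ edges and may be a single vertex. A *small cycle* has at most $k$ edges. We write $\mathrm{emb}(F,G)$ for the number of embeddings of $F$ in $G$, and
$$w(F)=\Lambda^{\#\text{short edges}}R^{\#\text{medium edges}}.$$
A *signed tree* has signs $\pm$ on its vertices, opposite across each edge. Its embeddings and automorphisms must preserve signs. There are $2^{O(k)}$ signed trees.

**Lemma 2.** *Take $\lambda=\Lambda$ and allow only short edges, or take $\lambda=R$ and allow both kinds. There is an absolute constant $K$ with the following property. Let $N^{1/2}\le n\le N$, and let integers $z_F$, indexed by signed trees, satisfy*
$$|\mathrm{aut}(F)z_F-nw(F)|\le n\lambda^{-Kk}.$$
*Then some bipartite graph with sides $\pm$, no small cycle, and degrees at most $\lambda^K$ contains exactly $z_F$ copies of each $F$.*

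*Proof.* We first build a $2k$-wise independent bipartite graph on $n+n$ vertices that has many small components. The edge probabilities are $\Lambda/n$ for short edges and, if these are allowed, $R/n$ for medium ones.

Let $U$ contain $\lfloor n/\lambda\rfloor$ vertices from each side, and sample the pairs inside $U$ independently. Mean degrees inside $U$ are at most 2. So each signed tree occurs as a component on $U$ at least $n\lambda^{-O(k)}$ times on average. The variance of this number is $O(n)$ by the Efron–Stein inequality.

For each component with at most $k+1$ vertices, divide the pairs joining it to the complement of $U$ into $g=O(k\lambda)$ groups, each edgeless with probability at least $1/2$. The law of a group is an equal mixture of the edgeless state and another law. Make these $g$ choices with $2k$-wise independent fair bits that all select the edgeless state with probability at least $(2g)^{-2k}$. Such bits come from the values of a random polynomial of degree less than $2k$ over a binary field of size between $g$ and $2g$; compare [3,4]. Make all other choices independently.

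The resulting graph is $2k$-wise independent. With high probability it has at least $n\lambda^{-K_1k}$ components isomorphic to each signed tree, for an absolute $K_1$.

A connected graph with $v$ vertices and $e\le2k$ edges has at most $n^{v-e}\lambda^e$ embeddings on average. This has three consequences.

- Each $\mathrm{emb}(F,\cdot)$ has variance $n\lambda^{O(k)}$, and so is within $n^{2/3}$ of $nw(F)$ with high probability.
- On average, $\lambda^{O(k)}$ embeddings of trees share an edge with a small cycle.
- On average, at most $n\lambda^{O(k)-Kk}$ embeddings of trees meet a vertex of degree above $\lambda^K$. To see this, count their extensions by $k$ more edges at that vertex.

Delete the edges on small cycles and those at such vertices. If $K$ is large, then for some outcome all copy counts are within $n\lambda^{-(K_1+1)k}$ of $z_F$, and the small components are intact.

Now consider the formal sum $\sum_A(-1)^{|A|}(F-A)$, over sets $A$ of degree one vertices of $F$. A subtree of $F$ has nonzero total coefficient only if it contains all those vertices, that is, only if it is $F$. Adding and removing components according to this sum therefore changes the count of $F$ by one and changes no other count. The stock of components is large enough to correct every discrepancy in this way. ∎

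The next step shows that approximate tree counts are all that a $k$-ensemble can detect. It uses the classical fact that connected subgraph counts determine the others; see [7].

**Lemma 3.** *Let $H$ have an even number $N'\le N/2$ of vertices and no small cycle. Suppose $|\mathrm{emb}(F,H)-N'w(F)|\le N^{4/5}$ for all trees $F$. Then there is a $k$-ensemble in which, with probability $1-o(1)$, a copy of $H$ is a union of components of the graph of short and medium links.*

*Proof.* Sample this graph $G$ from the independent ensemble. Let $G^\circ$ be the union of its connected subgraphs that have at most $k$ edges and contain a cycle. With high probability, the degrees of $G$ are at most $R^2$, the graph $G^\circ$ has at most $N^{1/2}$ vertices, and $|\mathrm{emb}(F,G)-Nw(F)|\le N^{4/5}$ for all trees.

On this event, let $z_F$ be the number of copies of $F$ in $G$, less those in $H$ and in $G^\circ$. Then $|\mathrm{aut}(F)z_F-(N-N')w(F)|\le3N^{4/5}$. If the two signings of $F$ are not isomorphic, share $z_F$ between them as evenly as possible. Otherwise give it all to the single signed tree, which has half as many automorphisms. Lemma 2, with $n=(N-N')/2$, produces a graph $J$ with these counts. Put $G'=H\sqcup G^\circ\sqcup J$. Off the event, put $G'=G$.

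The graphs $G$ and $G'$ contain equally many copies of every connected graph with at most $k$ edges. In particular, both have $N$ vertices. The same holds for disconnected graphs, by induction on the number of vertices. Indeed, $\mathrm{emb}(F_1)\,\mathrm{emb}(F_2)-\mathrm{emb}(F_1\sqcup F_2)$ is a sum of embedding counts of graphs with fewer vertices and no more edges.

Relabel $G'$ uniformly at random. The probability that at most $k$ given pairs are edges of given kinds is then the same as for $G$. Inclusion–exclusion extends this to non-edges. Finally, draw each level independently and uniformly from the interval prescribed by $G'$. ∎

It remains to design $H$. In a graph of short edges, call a vertex set $U$ *typical* if, for every tree $F$ of short edges and every vertex $u$ of $F$, the number of embeddings sending $u$ into $U$ is $|U|w(F)+O(N^{2/3})$. Two typical sides of a bipartite graph must have nearly equal sizes. A few vertices of high degree, which are of little use to a matching, remove this constraint. With a large absolute constant $K'$, set
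$$M=\lceil\Lambda^{K'k}\rceil,\qquad n=\lfloor N/8\rfloor,\qquad m=\lfloor N/(16M)\rfloor,\qquad b=d(K'+2).$$
Then $M\le R$ and $m\ge N^{0.98}$.

**Lemma 4.** *There is a graph of short edges, with no small cycle and with degrees $\Lambda^{O(1)}$, whose vertices split into typical sets $P$ and $Q$ of sizes $n+m$ and $n-m$. All edges inside $P$ meet a set of at most $m/30$ vertices, called hubs.*

*Proof.* For $1\le j\le k$ let
$$\mu_j=100\Lambda j^2,\qquad c_j=\frac{\Lambda}{\mu_j}\prod_{i\ne j}\frac{\mu_i-\Lambda}{\mu_i-\mu_j}.$$
Lagrange interpolation gives
$$\sum_jc_j\mu_j^s=\Lambda^s\qquad(1\le s\le k).\tag{2}$$
Also $\prod_{i\ne j}i^2/|i^2-j^2|=2(k!)^2/[(k-j)!(k+j)!]\le2$. Hence $|c_j|\le1/(50j^2)$ and $\sum_j|c_j|<1/30$.

For each $j$, take $\lfloor m|c_j|\rfloor$ independent branching trees of depth $k$. The root, which is the hub, has a Poisson($\mu_j$) number of children, and the other vertices have Poisson($\Lambda$) numbers. Give the hub and its children the sign of $c_j$, and alternate the signs from there on. Only the edges at hubs join equal signs.

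Let $\Gamma^\pm(F,u)$ count the embeddings of $F$ in this forest that send $u$ to a vertex of sign $\pm$. If $u$ and $v$ are adjacent in $F$, then $\Gamma^+(F,u)-\Gamma^-(F,v)$ counts the embeddings that send $u$ or $v$ to a hub, weighted by the sign of that hub. If $F$ has $e$ edges, then up to rounding its mean is
$$m\sum_jc_j\left(\mu_j^{\deg u}\Lambda^{e-\deg u}+\mu_j^{\deg v}\Lambda^{e-\deg v}\right)=2m\Lambda^e,$$
by Eq. (2).

The contribution of one branching tree has second moment $\Lambda^{O(k)}$, because two embeddings and their paths to the root span at most $4k$ edges. So we can fix a forest with degrees at most $\Lambda^3$ in which all the $\Gamma^\pm$ are within $N^{0.6}$ of their means.

Define the residuals $r^\pm(F,u)=(n\pm m)\Lambda^e-\Gamma^\pm(F,u)$. For adjacent $u,v$ they satisfy $r^+(F,u)-r^-(F,v)=O(N^{0.6})$. Thus, for a signed tree $F$, the residuals at its vertices, each taken with the sign of that vertex, agree to within $N^{2/3}$. They differ from $nw(F)$ by at most $m\Lambda^{O(k)}$, which is below $n\Lambda^{-Kk}/2$ if $K'$ is large.

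Let $z_F$ be the integer nearest to one of these residuals divided by $\mathrm{aut}(F)$. For single vertices no rounding occurs. Take the disjoint union of the forest and the graph given by Lemma 2, and let $P$ and $Q$ be the positive and negative vertices. ∎

*Proof of the lower bound in Theorem 2.* Start from the graph of Lemma 4. For $1\le i\le M$, add a bipartite graph of short edges from Lemma 2, with typical sides $Q'_{i-1}$ and $P_i$ of size $2m$. Put $P_0=P$, $Q_0=Q\cup Q_0'$, and $Q_i=Q_i'$ for $1\le i<M$. All these layers are typical, and $|P_i|=|Q_i|$. There are $N'=2n+4mM\le N/2$ vertices.

Independently join each pair in $P_i\times Q_i$, for $0\le i<M$, by a medium edge with probability $R/|P_i|$. Join each pair inside $P_M$ likewise, with probability $R/|P_M|$.

We check the hypothesis of Lemma 3. The medium edges of a tree $F$ cut it into short pieces, which we embed one after another. A new piece $F'$ must have its attaching vertex in a prescribed layer $U$, and must avoid the earlier pieces. By typicality and the degree bound there are $|U|w(F')+O(N^{2/3})$ choices. For each choice, the connecting edge has probability $R/|U|$. Hence the mean of $\mathrm{emb}(F,\cdot)$ is $N'w(F)(1+O(kN^{-1/4}))$.

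Next, consider a connected graph with at most $2k$ edges, of which $j$ are medium, and with $s$ short pieces. On average it has at most $N^{s-j}R^{O(k)}$ embeddings. Always $s-j\le1$, and $s-j\le0$ if some cycle contains a medium edge. So the variances of the tree counts are $NR^{O(k)}$, and on average only $R^{O(k)}$ embedded trees share an edge with a small cycle. Fix a suitable outcome and delete the medium edges on small cycles. This gives a graph $H$ to which Lemma 3 applies.

Let $l_0=\Lambda^{1/d}$, and define a potential $\phi$ by
$$\phi=(M-i)\,l_0\ \text{ on }P_i\quad(1\le i\le M),\qquad\phi=-(M-1-i)\,l_0\ \text{ on }Q_i\quad(0\le i<M).$$
On $P_0$, put $\phi=-(M-1)l_0$ at the hubs and $\phi=(M-1)l_0$ elsewhere. Outside $H$, put $\phi=0$.

The sum $\phi(u)+\phi(v)$ is at most $0$ on short links and at most $l_0$ on medium links. Every other link has length at least $R^{1/d}\ge2Ml_0$. So $\phi(u)+\phi(v)\le l_{uv}$ on every link, and
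$$L\ge\sum_v\phi(v)\ge(M-1)\left(2m-\frac m{15}\right)l_0\ge\frac{N\Lambda^{1/d}}{17}.$$
Since $\Lambda\ge\log N$, the right side exceeds $N^{1+c/k^2}$ for $c=a/(2d)$ and large $N$. ∎

We next consider upper bounds. For $1\le W\le N$, set $Y_{uv}=(\mathbf 1[X_{uv}\le W]-W/N)/W$ on any fixed set of links, and $Y_{uv}=0$ otherwise. Let $F$ be a connected multigraph with $s\le k$ edges. Summing over all maps $\varphi$ from its vertices to the points, with the image of one vertex fixed, we have
$$\Big|\Big\langle\sum_\varphi\prod_{ij\in F}Y_{\varphi(i)\varphi(j)}\Big\rangle\Big|\le\left(2k/\sqrt W\right)^s.\tag{3}$$
Indeed, a map contributes only if it uses each of its links at least twice. There are at most $(s+1)^s$ patterns of coincidences among the vertices. A pattern with $j\le s/2$ distinct links contributes at most $N^j(W/N)^jW^{-s}$.

The following completion step combines the trace argument of [3] with the standard use of expansion to find short augmenting paths [12]. From here on, $C$ and $c'$ denote positive absolute constants whose values may change.

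**Lemma 5.** *Let $8\le k\le\log N$. In a $k$-ensemble, suppose that a random partial matching has mean length $EN$ and leaves $\delta N$ points unmatched on average. Then*
$$\langle L\rangle/N\le E+C\sqrt\delta\,N^{3/k}\log^3N.$$

*Proof.* Define $Y$ on all links. Call $W$ *expanding* if the operator norm of $Y$ and the absolute values of all its row sums are at most $1/100$. The level $N$ is always expanding. Apply Eq. (3) to cycles and stars with $s=2\lfloor k/2\rfloor$ edges. It shows that $W$ fails to be expanding with probability at most $2N(200k/\sqrt W)^s$.

Let $W_0=CN^{3/k}\log^2N$, and let $W$ now be the first expanding level among $\min(2^jW_0,N)$, $j\ge0$. Then $\mathbb P(W>2^jW_0)\le16^{-j}$, so $\langle W^2\rangle\le CW_0^2$.

Work in the graph of links of level at most $W$. Extend the matching arbitrarily to a pairing of all points, and split each pair at random between two sides. By Hoeffding's inequality, some split gives every point at least $0.45W$ neighbours on the other side. If $S$ lies in one side and $S'$ is its neighbourhood in the other, then
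$$0.45|S|\le|S||S'|/N+\sqrt{|S||S'|}/100.$$
Hence $|S'|\ge\min(25|S|,\,0.4N)$.

Start alternating searches from an unmatched point on each side. Within $O(\log N)$ steps they either reach an unmatched point or meet each other. This gives an augmenting path that adds length $O(W\log N)$. Repeat until the matching is perfect, and apply the Cauchy–Schwarz inequality. ∎

*Proof of the upper bound in Theorem 2.* For $k<10$ the trivial bound $L\le N^2$ suffices. Otherwise put $W=N^{96/k^2}\log^{12}N$. Divide the points into two fixed halves, and define $Y$ on the links between them. Let
$$(Dh)_u=2\sum_vY_{uv}(h_u+h_v),\qquad h=\sum_{j=0}^{r-1}(-D)^j\mathbf 1,\qquad r=\lfloor k/2\rfloor.$$
Put weight $2(h_u+h_v)/W$ on each crossing link of level at most $W$. The total weight at $u$ is $1+\bar h-((-D)^r\mathbf 1)_u$, where $\bar h$ is the average of $h$ over the other half.

For $1\le j\le r$, choose an even $p$ with $k/2\le jp\le k$; for $j=r$ take $p=2$. The quantity $(D^j\mathbf 1)_u$ is $2^j$ times a sum of $2^j$ sums over maps of trees with $j$ edges. So Eq. (3) gives
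$$\langle(4^jD^j\mathbf 1)_u^p\rangle\le\left(32k/\sqrt W\right)^{jp}\le W^{-k/8}.$$
Therefore $(|(D^j\mathbf 1)_u|-4^{-j})_+$ has $L^2$ norm at most $4^{-j}W^{-k/16}$. It follows that both $(D^r\mathbf 1)_u$ and the negative part of $h_u$ have $L^2$ norm at most $W^{-k/16}$.

Replace $h$ by its positive part. The weights are now nonnegative. Their totals at the points differ from two numbers $\omega_1,\omega_2\ge1$, one for each half, by an overall absolute error $Z$. Since the degrees have $L^2$ norm at most $W$, we have $\langle Z\rangle\le CNW^{-k/16}$.

Suppose that $\omega_1\ge\omega_2$. Any set $S$ in the first half, with neighbourhood $S'$, satisfies $\omega_1|S|\le\omega_2|S'|+Z$, so $|S|-|S'|\le Z$. By Hall's theorem, links of level at most $W$ match all but $2Z$ points. Lemma 5 now gives $\langle L\rangle/N\le W+C$. In the range of the theorem $\log N\le N^{1/k^2}$, so this is at most $N^{110/k^2}$. ∎

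We come finally to Theorem 3. We may assume that $\gamma<1/2$ and $k=\lceil(\log N)^{1/2+\gamma}\rceil$. By Lemma 5, it is enough to find a matching of nearly optimal length that misses a fraction $\exp(-c'k^{1-\gamma})$ of the points. We shall build a fractional matching that depends on very large neighbourhoods, but whose error can be estimated by random walks with $o(k)$ probes. Then Eq. (1) applies to it.

Let $\beta_\infty=\sup_\theta\beta_\theta\le\beta(d)$. Fix $\tau$ with $1/\tau\ge2$ an integer, and fix a large integer $t_1$. Set aside as *spare* the levels whose fractional part is at least $1-\tau$. The spare levels in $[(i-1)/\tau,i/\tau)$ form the $i$th *cell*, which has measure 1.

For each other link, replace $X$ by the measure of the non-spare levels below it, which is at least $(1-\tau)X$. On $\mathcal T$, these links form a new copy of $\mathcal T$ at the root. Apply to them the rule from the proof of Theorem 1, with $\eta=\tau$ and $\theta=(\beta_\infty+1)t_1^{12}$. On $\mathcal T$, the resulting matching has mean length per point at most $(\beta_\infty+\tau)/(1-\tau)$. It misses the root with probability at most $t_1^{-12}$.

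Use the labels to give opposite random signs to the two ends of each matched pair, and a random sign to each unmatched point. The signs are $O(1)$-local. Call a link in cell $i$ a *bond* if its ends have opposite signs and neither end has another link in that cell. Each point has at most one bond per cell. On $\mathcal T$, the root has a bond in each cell independently with probability $q=e^{-2}/2$. We shall repeatedly use the following fact.

**(I)** *Let $J$ be a finite set of cells. Suppose that $f$ ignores the links in these cells, and is unchanged when all signs are reversed. On $\mathcal T$, given the root's component of bonds in $J$, the values of $f$ on that component are independent copies of $f$ at the root.*

To see this, delete the links in $J$. The vertices they connected to the root are left with independent, identically distributed subtrees, which determine their signs and their values of $f$. By symmetry each sign is independent of the corresponding value, and the bonds depend only on the deleted links and the signs.

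A *flow* is a set of weights on links with ends of opposite sign. Its length is the weighted sum of the link lengths. Its *load* at a point is the total weight there, and its *deficit* is $y=1-\text{load}$. A fractional matching is a nonnegative flow with $y\ge0$. All flows below are unchanged when the signs are reversed.

We now define an improvement step with a large integer parameter $t$. Its input is a nonnegative flow that ignores the cells beyond the $t$th. We require $|y|\le32$ and $|\bar y|\le t^{-12}$, where $\bar y=\langle y\rangle_{\mathcal T}$. The next $2t^3$ cells form blocks 1 and 2, each made of $t$ layers of $t^2$ cells. The following $t^{11}$ cells form block 0. Put $\rho=t^{-5}$, and proceed as follows.

1. Put weight $(y(u)+y(v))/(qt^{11})$ on each bond $uv$ of block 0.
2. Multiply all weights by $\kappa=(1-2tq\rho)/(1+\bar y)\le1$.
3. Put weight $\rho/t^2$ on each bond of blocks 1 and 2.

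Let $\xi_i$ indicate that $v$ has a bond in cell $i$, and let $v_i$ be its other end. The load at $v$ is now $1+g_0+g_1+g_2$, where
$$g_0=\frac\kappa{t^{11}}\sum_{i\in\text{block }0}\Big[\frac{\xi_i}q\big(y(v)+y(v_i)\big)-y(v)-\bar y\Big],\qquad g_\alpha=\frac\rho{t^2}\sum_{i\in\text{block }\alpha}(\xi_i-q)\quad(\alpha=1,2).$$
Block 1 will remove the error $g=g_0+g_2$, and block 2 will remove the error $g=g_1$. Each error ignores the block that treats it. Both are bounded by $C$. By (I) and Hoeffding's inequality, on $\mathcal T$ they satisfy
$$\langle g\rangle_{\mathcal T}=0,\qquad\|g\|_p\le C\rho\sqrt{p/t}\quad(p\ge1).\tag{4}$$

In each of these two blocks, let $\chi(v)$ indicate that $v$ has at least $qt^2/2$ bonds in every layer. Write $u\sim_jv$ for a bond in layer $j$. Define $f_0=g\,\mathbf 1[|g|\le\rho]$ and, for $1\le j\le t$,
$$f_j(v)=\chi(v)\Big[f_{j-1}(v)-\frac1{2t^2}\sum_{u\sim_jv}\big(f_{j-1}(u)+f_{j-1}(v)\big)\Big].\tag{5}$$
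To finish the step, subtract $(f_{j-1}(u)+f_{j-1}(v))/(2t^2)$ from the weight of each bond $uv$ in layer $j$. Let $h$ be the sum of the two functions $f_t$.

Equation (5) describes a random walk. The walk dies if $\chi=0$. Otherwise it chooses a cell of layer $j$ and tosses a fair coin. On heads it crosses the bond in that cell, if there is one, and reverses the sign of its output. It then continues with layer $j-1$, and finally outputs $\pm f_0$. In particular $|f_j|\le\rho$, so the weights in blocks 1 and 2 stay in $[0,2\rho/t^2]$.

Call a point *good* if $\chi=1$ and $|g|\le\rho$ there for both blocks. At a good point Eq. (5) telescopes, and the load is exactly $1+h$.

The lengths in blocks 1 and 2 are at most $3t^3/\tau$, and those in block 0 are at most $2t^{11}/\tau$. So the step increases the mean length per point by at most
$$\frac C\tau\Big(\frac1t+t^{11}\langle|y|\rangle\Big),\tag{6}$$
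both on $\mathcal T$ and in any ensemble.

**Lemma 6.** *There is an absolute $c_0>0$ such that, for large $t$ and $\varepsilon=e^{-c_0t}$, the root of $\mathcal T$ is good with probability at least $1-\varepsilon^3$. Moreover $\|h\|_p\le\sqrt p\,\varepsilon^3$ on $\mathcal T$, for all $p\ge1$.*

*Proof.* Equation (4) gives $\mathbb P(|g|>\rho)\le e^{-c't}$, and hence $|\langle f_0\rangle_{\mathcal T}|\le Ce^{-c't}$. Hoeffding's inequality gives $\mathbb P(\chi=0)\le te^{-c't^2}$.

At the root, write $f_t=\sum_ua_uf_0(u)$. The coefficients depend only on the bonds of the block, and $\sum_u|a_u|\le1$. The walk uses each layer at most once, so on a tree its endpoint determines its whole history. Thus $a_u$ is a single product of $t$ factors, each of absolute value at most $1-q/4$. Hence $\sum_ua_u^2\le(1-q/4)^t$. By (I), the $f_0(u)$ are independent given these coefficients, and Hoeffding's inequality completes the proof. ∎

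Suppose now that the input is a fractional matching. The output is then nonnegative, with loads at most $2+2/q<32$. Delete the links at points that are not good, divide the weights by $1+\varepsilon$, and call the result $x^\flat$. It can have negative deficit only where $h>\varepsilon$. Delete also the links at points with $|h|>\varepsilon$, and call the result $x^\sharp$. This is a fractional matching.

On $\mathcal T$, the root is deleted with probability at most $\varepsilon^3+2\varepsilon^4$. The mean weight sent from the root to deleted points equals the mean weight at the root on the event that it is deleted; this is the involution invariance of $\mathcal T$ [1,2]. Hence the mean deficits of both $x^\sharp$ and $x^\flat$ on $\mathcal T$ are at most $3\varepsilon$.

Finally, suppose that the signs and the list of weighted links of the input are $s$-local. Evaluating Eq. (5) exactly then shows that $x^\sharp$ is $s^2t^{Ct}$-local.

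*Proof of Theorem 3.* We use the improvement step in three phases.

In the first phase, apply it with $t=t_1,t_1^{12},t_1^{144},\dots$, always keeping $x^\sharp$. Each output is an admissible input for the next step. Stop after the first $t\ge(\log\log k)^2$; this $t$ is at most $(\log\log k)^{24}$. The result is $s$-local with $\log s=(\log\log k)^{O(1)}$, so $s=k^{o(1)}$. By Eq. (1), its mean deficit and mean length per point in any $k$-ensemble are within $e^{-k/2}$ of their values on $\mathcal T$. By Eq. (6), this length is at most
$$\frac{\beta_\infty+\tau}{1-\tau}+\frac C{\tau t_1}+o(1).\tag{7}$$

In the second phase, apply one step with $t=\lceil\log^2k\rceil$, and keep $x^\flat$. The step is admissible because $3\exp(-c_0(\log\log k)^2)\le t^{-12}$ for large $k$. Goodness, $f_0$, and the weights outside blocks 1 and 2 are $k^{o(1)}$-local. The remaining weights are affine in the $f_j$, which the random walk estimates. Thus $h$ and the new deficit $y$ are $k^{o(1)}$-estimable, with outputs bounded by 1 and 32 respectively.

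Put $t_*=2\lceil k^{1-\gamma}\rceil$. Lemma 6 and Eq. (1), with $p=t_*$, give
$$\mathbb P(y<0)\le\mathbb P(h>\varepsilon)\le\left(\sqrt{t_*}\,\varepsilon^2\right)^{t_*}+4\varepsilon^{-t_*}e^{-k}\le e^{-t_*},\tag{8}$$
both on $\mathcal T$ and in the ensemble. Since $\bar y\le3\varepsilon$, it follows that $\langle|y|\rangle\le4\varepsilon\le t_*^{-12}$ in both.

In the third phase, apply one step with $t=t_*$, but with no cutoffs or deletions: take $\chi=1$ and $f_0=g$. The load is then exactly $1+h$ at every point. Let $\nu$ be the fraction of cells in layer $j$ in which the root has a bond. Applying (I) to that layer shows inductively that $\langle f_j\rangle_{\mathcal T}=0$ and
$$\langle f_j^2\rangle_{\mathcal T}=\Big\langle(1-\nu/2)^2+\frac\nu{4t^2}\Big\rangle_{\mathcal T}\langle f_{j-1}^2\rangle_{\mathcal T}\le(1-q/2)\,\langle f_{j-1}^2\rangle_{\mathcal T}.$$

By sampling one random cell from each sum, we see that $g$ is $k^{o(1)}$-estimable with bounded output. The random walk then makes $h$ estimable with $tk^{o(1)}=o(k)$ probes. So Eq. (1) gives $\langle h^2\rangle\le e^{-c't}$ in the ensemble. Likewise, Eqs. (1) and (4), with $p$ an even integer near a small constant multiple of $t$, give
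$$\mathbb P(|g|>\rho)\le\left(C\sqrt{p/t}\right)^p+4(C/\rho)^pe^{-k}\le e^{-c't}.\tag{9}$$

We must still remove the negative weights. By Eq. (5), $|f_j|$ is bounded by a symmetric stochastic matrix applied to $|f_{j-1}|$. Jensen's inequality therefore gives
$$\sum_v(|f_j(v)|-\rho)_+\le\sum_v(|g(v)|-\rho)_+.$$
Move each weight of blocks 1 and 2 to the nearest value in $[0,2\rho/t^2]$, and replace the negative weights of block 0 by zero. By Eqs. (8) and (9), the mean total change is at most $Ne^{-c't}$. Then reduce the weights at overloaded points until all loads are at most 1.

We now have a fractional matching with mean deficit at most $e^{-c't_*}$. By Eq. (6), its mean length per point still obeys Eq. (7). It lives on the bipartite graph defined by the signs, so it is an average of ordinary matchings. Choose one at random accordingly, and apply Lemma 5. The added length per point is at most
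$$C\exp\left(-c'k^{1-\gamma}+3k^{-1}\log N\right)\log^3N.$$
This tends to zero, because $(2-\gamma)(\tfrac12+\gamma)>1$.

Let $t_1\to\infty$ and then $\tau\to0$ in Eq. (7). We obtain $\limsup\langle L\rangle/N\le\beta_\infty$, uniformly over $k$-ensembles. On the other hand, $L\ge L_\theta$ and Theorem 1 give $\langle(\beta_\infty-L/N)_+\rangle\to0$. Hence $\langle|L/N-\beta_\infty|\rangle\to0$. The independent ensemble is itself a $k$-ensemble, so $\beta_\infty=\beta(d)$. ∎

In summary, at every fixed $d\ge1$, the order of independence needed to force the mean field energy of the perfect matching is $(\log N)^{1/2+o(1)}$. Below this order the worst case energy density diverges, so the limits $N\to\infty$ and $k\to\infty$ do not commute. They do commute when monomers have a fixed finite price. Roughly speaking, the square root comes from two competing scales. A $k$-ensemble can hide an imbalance of relative size $\exp(-k^{1+o(1)})$, and it can make that imbalance cost $N^{\Theta(1/k)}$ per point to repair.

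This gives a rigorous, worst case form of the distinction between dilute and collapsed phases drawn in [5]. The ensembles constructed here are not Euclidean, and we make no claim about the $1/d^2$ correction proposed there. It remains open to locate the threshold within the factor $(\log N)^{o(1)}$, and to treat the traveling salesman problem.
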